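# A short proof of the intermediate duality theorem in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a family of vector minimization problems, ordered by a proper convex cone with nonempty interior. Suppose that the marginal relation is convex and that its linear scalarizations have no duality gap. A theorem of B. El Ghali then states that each weakly minimal value is a limit of weakly infimal points of marginal lagrangeans. We prove this from the definitions, using only the separation of a point from an open convex set. The proof needs convexity only at the unperturbed parameter, admits any class of multipliers, and places the approximating points on any prescribed half-line directed into the interior of the negative cone. An example shows that a lemma used in the original proof is false, so the present argument also fills a gap.

**Keywords:** vector optimization, weak minimality, infimal points, intermediate duality.

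## 1. Introduction

Weak optimality is defined by the interior of an ordering cone. Let $W$ be a real separated topological vector space and let $C\neq W$ be a convex cone whose interior $K$ is nonempty. Then $0\notin K$, $K+K\subset K$, $sK\subset K$ for $s>0$, and $C\subset\operatorname{cl}K$. Put $\widehat C=K\cup\{0\}$. For $A\subset W$, the set of *weakly minimal* points, the *upper closure* and the set of *weakly infimal* points are, respectively,

$$\min\nolimits_{\widehat C}A=A\setminus(A+K),\tag{1}$$

$$\operatorname{cl}^+_{\widehat C}A=\{z\in W: z+K\subset A+K\},\tag{2}$$

$$\inf\nolimits_{\widehat C}A=\min\nolimits_{\widehat C}\big(\operatorname{cl}^+_{\widehat C}A\big).\tag{3}$$

These are the notions of Dolecki and Malivert (1993) and El Ghali (2000) for the cone $\widehat C$. Those authors write the upper closure as $\uparrow\downarrow A$, where $\downarrow A=W\setminus(A+K)$ and $\uparrow A=\{z:(z+K)\cap A=\emptyset\}$. This is the set (2).

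Let $X$ and $Y$ be sets, $F$ a relation from $X\times Y$ to $W$, and $\Xi$ a family of mappings from $Y$ to $W$. The problems

$$\underset{x\in X}{\text{minimize}}\ F(x,y),\quad y\in Y,\tag{4}$$

have the *marginal relation* $\Phi y=\bigcup_{x\in X}F(x,y)$ and, at $y_0\in Y$, the *marginal lagrangean*

$$\Lambda(\xi,y_0)=\bigcup_{y\in Y}\big(\Phi y-\xi(y)+\xi(y_0)\big),\quad \xi\in\Xi .$$

The term $y=y_0$ shows that $\Phi y_0\subset\Lambda(\xi,y_0)$.

Given $w_0\in\min_{\widehat C}\Phi y_0$, exact duality asks for a multiplier $\xi$ with $w_0\in\inf_{\widehat C}\Lambda(\xi,y_0)$. For convex problems such multipliers exist under interiority conditions of Slater type; see Dolecki and Malivert (1993, Thm. 3.4) and Hernández, Löhne, Rodríguez-Marín and Tammer (2013, Thm. 3.8). Without such conditions they may fail to exist. *Intermediate duality*, introduced by El Ghali (2000), asks instead that $w_0$ be approximated by points of the sets $\inf_{\widehat C}\Lambda(\xi,y_0)$. The main result on it is Theorem 4.1 of that paper. The proof given there, the only one known to us, goes through Mosco convergence of hyperplanes and lower semicontinuity of intersections.

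In Section 2 we prove the theorem by moving from $w_0$ along a line until we leave the open set $\Lambda(\xi,y_0)+K$. The two ideas behind this step are classical. Moving along an interior direction of the cone is the scalarization of Pascoletti and Serafini (1984) and of Gerth and Weidner (1990). The description of the weakly infimal points of $A$ as the boundary points of $A+K$ goes back to Nieuwenhuis (1980) and Tanino (1988); see also Löhne (2011, Cor. 1.48) and Dinh and Long (2021, Prop. 2.1). Our contribution is to observe that these ideas make the convergence theory unnecessary, and we prove the little that we need of them. In Section 3 we compare the argument with earlier ones.

## 2. Intermediate duality

Let $W^*$ be the topological dual of $W$ and $C^*=\{\theta\in W^*:\theta\ge0\text{ on }C\}$. For $\theta\in C^*\setminus\{0\}$, put

$$\varphi_\theta(y)=\inf_{w\in\Phi y}\theta(w)\in\overline{\mathbb R},\qquad \Theta=\{\theta\xi:\xi\in\Xi\}.$$

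The function $\varphi_\theta$ is *$\Theta$-convexoid* at $y_0$ (Dolecki and Kurcyusz, 1978) if each real $r<\varphi_\theta(y_0)$ admits $\xi\in\Xi$ and $d\in\mathbb R$ with

$$\theta\xi-d\le\varphi_\theta\ \text{ on }Y\qquad\text{and}\qquad\theta\xi(y_0)-d>r.\tag{5}$$

This says that the scalarized problem has no duality gap at $y_0$.

The *lower limit* $\liminf A_n$ of a sequence of subsets of $W$ is the intersection of the sets $\operatorname{cl}\bigcup_{n\in N}A_n$ over all infinite $N\subset\mathbb N$. It contains the limit of every convergent sequence of points $z_n\in A_n$.

The only result we use is the following form of the Hahn–Banach theorem (Rudin, 1991, Thm. 3.4(a)): *if $G\subset W$ is nonempty, open and convex and $w_0\notin G$, then some $\theta\in W^*$ satisfies $\theta(w_0)<\theta(g)$ for all $g\in G$.*

THEOREM 2.1 *Let $y_0\in Y$, $w_0\in\min_{\widehat C}\Phi y_0$ and $e\in K$. Assume that*

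(i) *$\Phi y_0+K$ is convex,*

(ii) *$\varphi_\theta$ is $\Theta$-convexoid at $y_0$ for each $\theta\in C^*\setminus\{0\}$.*

*Then, for each $\varepsilon>0$, there are $\xi\in\Xi$ and $t\in[0,\varepsilon]$ such that*

$$w_0-te\in\inf\nolimits_{\widehat C}\Lambda(\xi,y_0).$$

*Proof.* By (1), $w_0$ lies outside the open convex set $\Phi y_0+K$. Hence some $\theta\in W^*$ satisfies

$$\theta(w_0)<\theta(w)+\theta(k)\quad\text{for all }w\in\Phi y_0,\ k\in K.$$

Taking $w=w_0$ gives $\theta>0$ on $K$, so $\theta\in C^*\setminus\{0\}$. Letting $k\to0$ gives $\theta(w_0)\le\varphi_\theta(y_0)$. Thus $r=\theta(w_0-\varepsilon e)<\varphi_\theta(y_0)$, and (ii) provides $\xi$ and $d$ as in (5). For $y\in Y$ and $w\in\Phi y$,

$$\theta\big(w-\xi(y)+\xi(y_0)\big)\ge\varphi_\theta(y)-\theta\xi(y)+\theta\xi(y_0)\ge\theta\xi(y_0)-d>r.$$

Write $A=\Lambda(\xi,y_0)$. Then $\theta>r$ on $A+K$, and so $w_0-\varepsilon e\notin A+K$.

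The set $\{s\in\mathbb R:w_0-se\notin A+K\}$ therefore contains $\varepsilon$. It is closed because $A+K$ is open, and it contains no negative number because $w_0\in A$. Let $t\in[0,\varepsilon]$ be its least element and put $z=w_0-te$.

Given $k\in K$, choose $\delta>0$ with $k-\delta e\in K$. The minimality of $t$ gives $z+\delta e\in A+K$, whence

$$z+k=(z+\delta e)+(k-\delta e)\in A+K.$$

So $z\in\operatorname{cl}^+_{\widehat C}A$. Moreover $z$ lies outside $A+K$, which contains $(\operatorname{cl}^+_{\widehat C}A)+K$ by (2). By (1) and (3), $z\in\inf_{\widehat C}A$. ∎

The intermediate duality theorem follows with its original hypotheses.

COROLLARY 2.1 (El Ghali, 2000, Thm. 4.1) *Let $Y$ and $W$ be real separated locally convex spaces, $C$ a non-trivial pointed convex cone with nonempty interior, and $\Xi$ the class of continuous linear operators from $Y$ to $W$. Let $y_0\in Y$ and assume that*

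(i) *$\Phi$ is a convex subset of $Y\times W$,*

(ii) *$\min_{\widehat C}\Phi y_0\ne\emptyset$ and $\Phi y_0=\Phi y_0+C$,*

(iii) *$\varphi_\theta$ is $\Theta$-convexoid at $y_0$ for each $\theta\in C^*\setminus\{0\}$.*

*Then each $w_0\in\min_{\widehat C}\Phi y_0$ belongs to $\liminf\big(\inf_{\widehat C}\Lambda(\xi_n,y_0)\big)$ for some sequence $(\xi_n)$ in $\Xi$.*

*Proof.* By (i), $\Phi y_0$ is convex, hence so is $\Phi y_0+K$. Fix $e\in K$ and apply Theorem 2.1 with $\varepsilon=1/n$. The resulting points $w_0-t_ne\in\inf_{\widehat C}\Lambda(\xi_n,y_0)$ converge to $w_0$. ∎

REMARK 2.1 *The proof does not use the pointedness of $C$, the local convexity of $W$, the equality $\Phi y_0=\Phi y_0+C$, or the linearity and continuity of the multipliers. The convexoid property is needed only for the one functional $\theta$ obtained by separation.*

## 3. Comparison with earlier arguments

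Our first step, the choice of a supporting functional $\theta$ and of nearly optimal multipliers for the scalarized problem, is also that of El Ghali (2000). There it yields a sequence $(\xi_n)$ such that $r_n=\inf\theta\Lambda(\xi_n,y_0)$ tends to $\theta(w_0)$. The approximating points are then sought in the intersections $\theta^{-1}(r_n)\cap B$, where

$$B=\operatorname{cl}\bigcap_{\xi\in\Xi}\Lambda(\xi,y_0).$$

That route distinguishes two cases, according to whether exact duality holds. It uses Mosco convergence of the hyperplanes $\theta^{-1}(r_n)$ (Lemma 4.3 of that paper), an interior point of $B$ on the limit hyperplane (Lemma 4.4), a theorem of Sonntag (1982) on limits of intersections, and a passage from scalar infima back to weakly infimal points (Lemma 4.1). In Theorem 2.1 all of this is replaced by taking the least element of a closed subset of $[0,\infty)$.

The replacement also avoids an error. Lemma 4.4 of El Ghali (2000) concerns a convex $\Phi$ with $\Phi y_0=\Phi y_0+C$ for which no set $\inf_{\widehat C}\Lambda(\xi,y_0)$ meets $\min_{\widehat C}\Phi y_0$. It asserts that every hyperplane $\theta^{-1}(r)$, $\theta\in C^*\setminus\{0\}$, that meets $\min_{\widehat C}\Phi y_0$ also meets $\operatorname{int}B$. This fails already in dimension one.

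EXAMPLE 3.1 Let $X$ be a singleton, $Y=W=\mathbb R$, $C=[0,\infty)$ and $y_0=0$. Put $\Phi y=[-\sqrt y,\infty)$ for $y\ge0$ and $\Phi y=\emptyset$ for $y<0$. Then $\Phi$ is convex, $\Phi0=\Phi0+C$ and $\min_{\widehat C}\Phi0=\{0\}$. Condition (iii) of Corollary 2.1 also holds, since each $\theta\in C^*\setminus\{0\}$ is a positive multiple of the identity and

$$-ay-\frac1{4a}\le-\sqrt y\qquad(a>0,\ y\ge0).$$

For $\xi_a(y)=-ay$ we have $\Lambda(\xi_a,0)=[-1/(4a),\infty)$ if $a>0$, and $\Lambda(\xi_a,0)=\mathbb R$ if $a\le0$. The corresponding sets of weakly infimal points are $\{-1/(4a)\}$ and $\emptyset$, and none contains $0$. The hypotheses of the lemma are thus satisfied with $\theta$ the identity and $r=0$. But $B=[0,\infty)$, so $\theta^{-1}(0)\cap\operatorname{int}B=\emptyset$.

The example also shows that one cannot require $t=0$ in Theorem 2.1. This distinguishes the theorem from the exact duality result of Hernández, Löhne, Rodríguez-Marín and Tammer (2013, Thm. 3.8), which is the closest later work known to us. Their proof recognizes an infimal point by the same criterion as ours, namely that it lies in the upper closure of $A$ and outside $A+K$. However, it relies on a Slater condition to produce an exact multiplier, and in Example 3.1 no such multiplier exists.
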